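# Collaborative Spacecraft Servicing without Trackability: Two Servicers in a Shared, Unknown, Detectable Lipschitz Field

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative servicing controllers for unknown dynamics rely on trackability, which requires the sensors of the network to jointly measure every position coordinate of the target. This work determines when that condition can be dropped. The servicers are fully actuated with unconstrained thrust, form a connected network, and measure only relative positions. Up to a bounded mismatch, they move in the same unknown force field as the target. The field is assumed to be globally Lipschitz, to vary at a bounded rate in target-centered coordinates, and to be incrementally exponentially detectable from a nonzero joint output.

Robust exponential rendezvous is shown to be achievable for all values of the constants in these assumptions **if and only if the target is trackable or there are at least two servicers**. The two-servicer controller uses those constants but no model. It is global, converges to zero error in the absence of noise and mismatch, and attains any rate below the detectability rate. For a single servicer without trackability, a random smooth linear field is constructed on which every causal controller diverges almost surely. Detectability is necessary even when the field is known, and the bound on time variation cannot be replaced by any fixed number of deterministically controlled servicers.

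## 1 Introduction

A team of spacecraft that approaches a defunct satellite has two kinds of information. The servicers cooperate, so they can measure their positions relative to one another. The target does not cooperate, so each servicer may see only part of its relative position. The forces acting on all of the vehicles are also uncertain.

Nino, Patil, Petersen, Phillips, and Dixon [1] address this setting with a velocity filter and a Lyapunov-based deep neural network. Under gain conditions, they obtain convergence to a neighborhood of the target from a bounded set of initial conditions. Their structural hypothesis is *trackability*, introduced in [2], which states that the stacked output matrix has full column rank. Exact exponential tracking is obtained in [3] with full relative measurements. The extensions to cellular sheaves and switching graphs in [4, 5] assume a cohomological condition that plays the role of trackability.

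Much less sensing is needed when a model is available. Distributed observers for known linear systems require only joint observability or detectability [6, 7], because an unmeasured coordinate can be inferred from its effect on the measured ones. Existing ways of dispensing with the model need other structure, such as a known regressor [8], offline records of the state [9], or a time-invariant linear plant [10, 11]. It is therefore natural to ask whether trackability is the true price of not knowing the dynamics, and whether collaboration offers anything beyond the pooling of sensors.

This work answers both questions when the servicers and the target share a force field that is Lipschitz and varies at a bounded rate. To see the mechanism, let one servicer coast while a second holds station at a chosen offset from it. The thrust required is the negative of the differential force at that offset. By visiting offsets in quick succession, the pair measures the current dynamics of *any* nearby free body, including the target. The following results are proved.

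1. If the field is incrementally exponentially detectable, any connected network of two or more servicers achieves global exponential rendezvous, with a residual error proportional to the noise and mismatch (Theorem 1). Without noise and mismatch, no constants of the field need to be known (Corollary 1).
2. Detectability is necessary for such a guarantee even with a known model, and the rate in Theorem 1 is arbitrarily close to the best possible (Proposition 1).
3. For every nonzero rank-deficient sensor, there is a family of such fields on which every controller for a single servicer diverges (Theorem 2). The second servicer is thus indispensable, although it need not sense the target at all.
4. Without the bound on time variation, each team size has a class of detectable Lipschitz fields that defeats every deterministic controller with such sensors (Theorem 3).

Several ingredients are borrowed. Measuring a field with a satellite pair goes back to [12], and fast probing of time-varying plants appears in [13]. Incremental detectability and its necessity for robust estimation are from [14, 15], and its use in moving horizon estimation follows work such as [16]. The adjustable search radius resembles the zooming in [17], and Corollary 1 uses the switching idea of [10, 11]. The lower bounds are in the spirit of [18, 19]. The contribution is the solvability characterization, together with the two-servicer scheme and the hard fields that establish it.

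## 2 Notation and Preliminaries

The Euclidean norm and its induced matrix norm are denoted by $\|\cdot\|$, and $\|g\|_{I}\triangleq\sup_{t\in I}\|g(t)\|$. Balls are closed and centered at the origin. An $\varepsilon$-net of a ball is a finite subset within distance $\varepsilon$ of each point of the ball. Ties in finite minimizations are broken by a fixed order.

The servicers are the nodes of a static, undirected, connected graph on $\{1,\dots,N\}$. If $N\ge2$, the nodes are labeled so that 1 and 2 are adjacent, and a spanning tree containing that edge is fixed. For $i\ge3$, the parent $i^-$ is the next node on the tree path from $i$ to $\{1,2\}$. The servicers share a clock and can forward data along edges. Forwarding is instantaneous except in Remark 3.

## 3 Problem Formulation

### 3.1 System Dynamics

Let $q_i\in\mathbb R^n$ and $x_i\triangleq(q_i,\dot q_i)$, where the index $0$ denotes the target. The dynamics are

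$$
\ddot q_0=f(t,x_0),\qquad \ddot q_i=f(t,x_i)+u_i+w_i,\quad i=1,\dots,N. \tag{1}
$$

Here $f$ is unknown and $u_i\in\mathbb R^n$ is the control. The term $w_i$ collects disturbances and the mismatch between the fields acting on servicer $i$ and on the target, such as that caused by different drag coefficients.

**Assumption 1.** The field $f$ is measurable in $t$, $f(\cdot,0)$ is locally bounded, and $\|f(t,x)-f(t,x')\|\le L\|x-x'\|$ for all $t,x,x'$.

**Assumption 2.** The target-centered field $F(t,z)\triangleq f(t,x_0(t)+z)-f(t,x_0(t))$ satisfies $\|F(t,z)-F(s,z)\|\le L|t-s|\,\|z\|$ for all $s,t,z$.

Assumption 2 holds for some $L$ if, for example, $\partial f/\partial x$ is Lipschitz in $(t,x)$ and $\dot x_0$ is bounded. The constant $L$ need not be small.

### 3.2 Measurement Model

Servicer $i$ measures

$$
d_{i,k}=q_k-q_i+\nu_{i,k}\quad\text{for each neighbor }k,\qquad y_i=C_i(q_0-q_i)+\nu_i. \tag{2}
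$$

The matrices $C_i$ are constant and known, and $C_i=0$ if servicer $i$ cannot sense the target. Neither velocities nor absolute positions are measured. The signals $w_i,\nu_{i,k},\nu_i$ are measurable and bounded in norm by an unknown constant $\bar w\ge0$. Let $C$ be the matrix obtained by stacking $C_1,\dots,C_N$.

**Definition 1** (Trackability [1, 2]). The target is trackable if $\operatorname{rank}C=n$.

Trackability is not assumed. It is replaced by incremental exponential detectability.

**Assumption 3.** There are $\Gamma,\lambda>0$ such that any two solutions $x=(q,\dot q)$ and $x'=(q',\dot q')$ of $\ddot q=f(t,x)$ satisfy, for $t\ge s\ge0$,

$$
\|x(t)-x'(t)\|\le\Gamma e^{-\lambda(t-s)}\|x(s)-x'(s)\|+\Gamma\|C(q-q')\|_{[s,t]}. \tag{3}
$$

### 3.3 Control Objective

A controller is a causal measurable rule that maps measurement histories to locally integrable inputs, and for which the closed loop has a unique solution on every bounded interval. Controllers are deterministic unless stated otherwise. A randomized controller also uses an independent random seed.

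Let $E(t)\triangleq\max_i\|x_0(t)-x_i(t)\|$. The objective is

$$
E(t)\le M\left(e^{-\kappa(t-t_0)}E(t_0)+\bar w\right),\qquad t\ge t_0, \tag{4}
$$

for all starting times $t_0\ge0$, initial states, and disturbances.

**Definition 2.** The servicing problem is *solvable* for a network if, for all $L,\Gamma,\lambda>0$, there are a controller and constants $M,\kappa>0$ such that (4) holds for every field and target trajectory satisfying Assumptions 1–3.

## 4 Control Design

Let $N\ge2$ and $\kappa\in(0,\lambda)$. Select $T>0$ large enough that

$$
\theta\triangleq\Gamma e^{-\lambda T}\le\tfrac13e^{-\kappa(T+1)}, \tag{5}
$$

and set $\Lambda\triangleq L+1$ and $B\triangleq e^{\Lambda T}$. A resolution $\varepsilon\in(0,1]$ and then a gain $\mu$ are selected in Section 5.

### 4.1 Position-Only Servo

Suppose that a servicer measures $p+\nu$, where $p$ is its position relative to another vehicle. To follow a $C^1$, piecewise $C^2$ reference $p^*$, it uses the lead compensator

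$$
m\triangleq p+\nu-p^*,\qquad \dot\eta=\mu(m-3\eta),\qquad u=\ddot p^*-\mu^2(3m-8\eta), \tag{6}
$$

started from $\eta=0$. Each servicer $i\ge3$ applies (6) at all times, with $p=q_i-q_{i^-}$ and $p^*=0$.

### 4.2 Field Approximation by Station Keeping

Let $\mathcal Z$ and $\mathcal Z_0$ be $\varepsilon$-nets of the balls of radius $B$ and $1$ in $\mathbb R^{2n}$. Choose an integer $K$ with $h\triangleq T/K\le\varepsilon$, and set $\tau\triangleq h/(2|\mathcal Z|)$.

Time is divided into epochs $j=0,1,\dots$ of length $T+\tau$. Within an epoch, $t$ is measured from its start. One of servicers 1 and 2 is the *anchor*, denoted $\mathrm a$, and the other is the *surveyor*, denoted $\mathrm s$. They exchange roles after each epoch. Each epoch has a radius $R_j\ge0$, with $R_0=0$.

The anchor coasts, so $u_{\mathrm a}=0$. The surveyor restarts (6) with $p=q_{\mathrm s}-q_{\mathrm a}$. Its task is to measure the anchor-centered field

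$$
G(t,z)\triangleq f(t,x_{\mathrm a}(t)+z)-f(t,x_{\mathrm a}(t)).
$$

The reference state $z^*\triangleq(p^*,\dot p^*)$ starts at zero. In each slot $[lh,(l+1)h]$, $0\le l<K$, it visits the $|\mathcal Z|$ test points $\bar z=(\bar p,\bar v)$ obtained by scaling $\mathcal Z$ by $R_j$. A visit has two parts, each of length $\tau$:

- a *transfer*, on which $p^*$ is the cubic that takes $z^*$ from its current value to $\bar z$;
- a *dwell* $[t',t'+\tau]$, on which $p^*(t)=\bar p+(t-t')\bar v$.

For each dwell, the surveyor records

$$
\hat g_l(\bar z)\triangleq-\frac1\tau\int_{t'}^{t'+\tau}u_{\mathrm s}\,dt. \tag{7}
$$

For $\|z\|\le BR_j$, the model value $\hat G_l(z)$ is the record at the test point nearest to $z$, projected onto the ball of radius $L\|z\|$.

### 4.3 Estimation and Role Exchange

Summing the measurements $d_{k,k'}$ along the tree path from the anchor to servicer $i$ gives $q_i-q_{\mathrm a}$ up to noise. Adding $C_i$ times this sum to $y_i$ and stacking the results gives a signal $y$. It differs from $C(q_0-q_{\mathrm a})$ by at most a constant multiple of $\bar w$.

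At time $T$, the surveyor forms one *candidate* $\hat z=(\hat p,\hat v)$ for each initial value in $R_j\mathcal Z_0$. The candidate is the piecewise linear curve with

$$
\hat z((l+1)h)=\hat z(lh)+h\left(\hat v(lh),\ \hat G_l(\hat z(lh))\right). \tag{8}
$$

The projection ensures $\|\hat z(lh)\|\le(1+h\Lambda)^lR_j\le BR_j$, so (8) is well defined. The surveyor selects the candidate with the smallest residual $\|y-C\hat p\|_{[0,T]}$. With $r_j$ denoting that residual, it sets

$$
R_{j+1}\triangleq2\theta R_j+\Gamma r_j \tag{9}
$$

and sends this value to the anchor. On $[T,T+\tau]$ it performs a last transfer to the endpoint $\hat z(T)$ of the selected candidate, and it then becomes the anchor.

## 5 Stability Analysis

For $x=(q,v)$, let $\mathbf f(t,x)\triangleq(v,f(t,x))$, which is $\Lambda$-Lipschitz in $x$. An absolutely continuous curve is a *$\delta$-solution* if $\|\dot x-\mathbf f(t,x)\|\le\delta$ almost everywhere.

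**Lemma 1.** *Under Assumptions 1 and 3, for any $T>0$, two $\delta$-solutions $x,x'$ on $I=[s,s+T]$ satisfy*

$$
\|x-x'\|_I\le e^{\Lambda T}\left(\|x(s)-x'(s)\|+2T\delta\right), \tag{10}
$$

$$
\|(x-x')(s+T)\|\le\Gamma e^{-\lambda T}\|(x-x')(s)\|+\Gamma\|C(q-q')\|_I+2Te^{\Lambda T}(1+\Gamma\|C\|)\delta. \tag{11}
$$

*Proof.* Grönwall's inequality gives (10). It also shows that each curve stays within $Te^{\Lambda T}\delta$ of the exact solution with the same value at $s$. Applying (3) to these two exact solutions gives (11). ∎

**Lemma 2.** *There is an absolute constant $c_0$ with the following property. Let $z=(p,\dot p)$ obey $\ddot p=g(t,z)+u+w$ with $\|g(t,z)\|\le L\|z\|$. Let $u$ be given by (6) from time $0$, with $\|\nu\|\le\bar\nu$ and $\mu\ge\max\{1,4c_0L\}$. Then $\tilde z\triangleq z-z^*$ satisfies $\|\tilde z\|\le\Sigma$, and $\|u-\ddot p^*\|\le9\mu\Sigma+3\mu^2\bar\nu$, where*

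$$
\Sigma(t)\triangleq c_0\mu e^{-\mu t/4}\|\tilde z(0)\|+c_0\int_0^te^{-\mu(t-s)/4}\left(L\|z^*(s)\|+\|w(s)\|+4\mu^2\bar\nu\right)ds.
$$

*Proof.* Let $\tilde p\triangleq p-p^*$ and $\sigma\triangleq(\mu\tilde p,\dot{\tilde p},\mu\eta)$. Then

$$
\dot\sigma=\mu(A\otimes I_n)\sigma+(0,\ g+w-3\mu^2\nu,\ \mu^2\nu),\qquad A=\begin{bmatrix}0&1&0\\-3&0&8\\1&0&-3\end{bmatrix}.
$$

The characteristic polynomial of $A$ is $(s+1)^3$, so $\|e^{At}\|\le c_0e^{-t/2}$ for some $c_0$. Moreover, $\|\tilde z\|\le\|\sigma\|$, $\|\sigma(0)\|\le\mu\|\tilde z(0)\|$, and $\|g\|\le L\|z^*\|+L\|\sigma\|$. Variation of constants and Grönwall's inequality give $\|\sigma\|\le\Sigma$, because $\mu/2-c_0L\ge\mu/4$. The input bound follows from $u-\ddot p^*=-\mu(3\sigma_1-8\sigma_3)-3\mu^2\nu$. ∎

In epoch $j$, let $\xi\triangleq x_0-x_{\mathrm a}$ and $z_{\mathrm s}\triangleq x_{\mathrm s}-x_{\mathrm a}$. Define

$$
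D_j\triangleq\max\{\|\xi(0)\|-R_j,\,0\},\qquad S_j\triangleq\|z_{\mathrm s}(0)\|,\qquad Z_j\triangleq D_j+R_j+S_j.
$$

Thus $D_j$ is the amount by which the radius underestimates the error of the anchor, and $\|\xi(0)\|\le Z_j$.

In this section, $c$ denotes constants that depend only on $L,\Gamma,\lambda,T,C$. Constants denoted $c'$ may also depend on $\varepsilon$, $\tau$, $\mu$, and the graph. The symbol $\Xi_j$ denotes a bound of the form

$$
\Xi_j=c\,\varepsilon Z_j+c'\bar w,
$$

whose constants may change from line to line.

**Lemma 3.** *Let Assumptions 1 and 2 hold. For each $\varepsilon$ and all sufficiently large $\mu$, uniformly over such fields and over the epochs,*

$$
\|z_{\mathrm s}(t)-z^*(t)\|\le\tau\varepsilon Z_j+c'\bar w,\qquad t\in[\tau,T+\tau], \tag{12}
$$

$$
\|\hat G_l(z)-G(t,z)\|\le\Xi_j,\qquad t\in[lh,(l+1)h],\quad\|z\|\le BR_j. \tag{13}
$$

*Proof.* Each transfer joins two states of norm at most $2BR_j$. Hence $\|z^*\|\le cR_j/\tau$ and $\|\ddot p^*\|\le cR_j/\tau^2$. Apply Lemma 2 with $g=G$ and $w=w_{\mathrm s}-w_{\mathrm a}$. For $t\ge\tau$,

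$$
\|z_{\mathrm s}-z^*\|\le c_0\mu e^{-\mu\tau/4}S_j+\frac{cR_j}{\mu\tau}+c'\bar w,
$$

which gives (12) for large $\mu$.

Next, $\|\dot\xi\|\le\Lambda\|\xi\|+\bar w$, so $\|\xi\|+\|\dot\xi\|\le c(Z_j+\bar w)$ on the epoch. Since

$$
G(t,z)=F(t,z-\xi(t))-F(t,-\xi(t)),
$$

Assumptions 1 and 2 give

$$
\|G(t,z)-G(s,z)\|\le c|t-s|(Z_j+\bar w),\qquad\|z\|\le BR_j. \tag{14}
$$

On a dwell, $\ddot p^*=0$. Integrating the relative dynamics over the dwell yields

$$
\hat g_l(\bar z)=\frac1\tau\int_{t'}^{t'+\tau}\left(G(s,z_{\mathrm s}(s))+w_{\mathrm s}-w_{\mathrm a}\right)ds-\frac{\dot{\tilde p}(t'+\tau)-\dot{\tilde p}(t')}{\tau}.
$$

Every dwell lies in $[\tau,T]$. By (12), the last term has norm at most $\Xi_j$, and on the dwell

$$
\|z_{\mathrm s}-\bar z\|\le\|z_{\mathrm s}-z^*\|+\tau BR_j\le\Xi_j.
$$

Assumption 1, (14), and $h\le\varepsilon$ now give $\|\hat g_l(\bar z)-G(t,\bar z)\|\le\Xi_j$ throughout the slot. Replacing $z$ by its nearest test point changes $G$ by at most $L\varepsilon R_j$. The projection does not increase the error, since $\|G(t,z)\|\le L\|z\|$. This proves (13). ∎

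**Theorem 1.** *Consider a connected network with $N\ge2$ and arbitrary $C$. For all $L,\Gamma,\lambda>0$ and $\kappa\in(0,\lambda)$, there are $\varepsilon,\mu,M$ such that the controller of Section 4 ensures*

$$
E(t)+\max_i\|u_i(t)\|\le M\left(e^{-\kappa(t-t_0)}E(t_0)+\bar w\right),\qquad t\ge t_0, \tag{15}
$$

*for every field and target trajectory satisfying Assumptions 1–3, all initial states, and all $\bar w\ge0$.*

*Proof.* **Step 1: candidates are approximate solutions.** In slot $l$, any candidate satisfies $\|\hat z(t)-\hat z(lh)\|\le h\Lambda BR_j$. By (1), (8), and (13),

$$
\left\|\tfrac{d}{dt}(x_{\mathrm a}+\hat z)-\mathbf f(t,x_{\mathrm a}+\hat z)\right\|\le\bar w+\|\hat G_l(\hat z(lh))-G(t,\hat z(lh))\|+\Lambda\|\hat z(t)-\hat z(lh)\|\le\Xi_j.
$$

Lemma 1 therefore applies on $[0,T]$ to $x_0$ and $x_{\mathrm a}+\hat z$, with $\delta=\Xi_j$. Their difference is $\xi-\hat z$.

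**Step 2: the residual.** Some candidate starts within $D_j+\varepsilon R_j$ of $\xi(0)$. Applying (10) to it, and using the minimality of $r_j$, gives

$$
r_j\le\|C\|BD_j+\Xi_j. \tag{16}
$$

**Step 3: the new anchor.** The selected candidate satisfies $\|\xi(0)-\hat z(0)\|\le D_j+2R_j$. By (11) and (9),

$$
\|\xi(T)-\hat z(T)\|\le\theta(D_j+2R_j)+\Gamma r_j+\Xi_j=\theta D_j+R_{j+1}+\Xi_j.
$$

During the last transfer, $\xi$ changes by at most $c\tau(Z_j+\bar w)\le\Xi_j$. By (12), $\|z_{\mathrm s}(T+\tau)-\hat z(T)\|\le\Xi_j$. The initial error of the next anchor is $(\xi-z_{\mathrm s})(T+\tau)$, and $S_{j+1}=\|z_{\mathrm s}(T+\tau)\|$. Together with (9), (16), and $\|\hat z(T)\|\le BR_j$, these facts give

$$
\begin{aligned}
D_{j+1}&\le\theta D_j+\Xi_j,\\
R_{j+1}&\le2\theta R_j+\Gamma\|C\|BD_j+\Xi_j,\\
S_{j+1}&\le BR_j+\Xi_j.
\end{aligned} \tag{17}
$$

**Step 4: a Lyapunov function.** Define

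$$
V_j\triangleq P_1D_j+P_2R_j+S_j,\qquad P_2\triangleq\frac{2B}{\theta},\qquad P_1\triangleq P_2\left(1+\frac{\Gamma\|C\|B}{\theta}\right).
$$

Then $Z_j\le V_j$, and (17) implies

$$
V_{j+1}\le\left(\tfrac52\theta+c\varepsilon\right)V_j+c'\bar w.
$$

The constant $c$ is independent of $\varepsilon$ and $\mu$. Fix $\varepsilon$ with $c\varepsilon\le\theta/2$, and then fix $\mu>4\kappa$ large enough for Lemmas 2 and 3. Since $V_0\le cE(t_0)$ and $\tau\le1$, (5) gives

$$
Z_j\le c\,e^{-\kappa j(T+\tau)}E(t_0)+c'\bar w.
$$

By Lemma 2 and the bounds in the proof of Lemma 3, the signals $\xi$, $z_{\mathrm s}$, and $u_{\mathrm s}$ are bounded by $c'(Z_j+\bar w)$ throughout epoch $j$. This proves the bound (15) for servicers 1 and 2.

**Step 5: the other servicers.** Suppose that the bound holds for the parent $i^-$. Apply Lemma 2 to $p=q_i-q_{i^-}$, with $z^*=0$ and $w=w_i-w_{i^-}-u_{i^-}$. Because $\mu/4>\kappa$, both $x_i-x_{i^-}$ and $u_i$ satisfy a bound of the form (15). Induction along the tree completes the proof. ∎

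**Remark 1** (The trackable case). If $N=1$ and $\operatorname{rank}C=n$, then $-(C^\top C)^{-1}C^\top y_1$ is a noisy measurement of $p=q_1-q_0$. Lemma 2 with $g=F$ and $p^*=0$ gives (4) at any prescribed rate under Assumption 1 alone.

**Remark 2** (Affine fields). The proof uses the model only through (13) and $\|\hat G_l(z)\|\le L\|z\|$. If $f$ is affine in the state, then $G(t,\cdot)$ is linear. In that case the $2n$ coordinate vectors scaled by $R_j$ suffice as test points, with linear interpolation before the projection.

**Remark 3** (Latency). Suppose that forwarded data arrive within time $\ell>0$. Take $T>2\ell$ and $h\le\ell$, and evaluate the residual on $[0,T-2\ell]$, so that $R_{j+1}$ reaches the anchor in time. Applying (11) on that interval and (10) on $[T-2\ell,T]$ shows that the design and proof hold with $\Gamma$ replaced by $\Gamma e^{2(\Lambda+\lambda)\ell}$.

**Corollary 1.** *Let $N\ge2$ and $\bar w=0$. There is one controller, depending only on the graph and the matrices $C_i$, for which $E(t)\to0$ exponentially whenever Assumptions 1–3 hold with some constants. The rate and overshoot may depend on the field and the initial state.*

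*Proof.* The controller runs in stages $k=1,2,\dots$, with $t_1=t_0$. Stage $k$ starts at time $t_k$ and uses the design of Theorem 1 for $L=\Gamma=k$, $\lambda=1/k$, and $\kappa=1/(2k)$. Let $M_k$ be the resulting constant, and set

$$
\bar E_k\triangleq e^{(k+1)(t_k-t_0)}\left(k+\max_i\int_{t_0}^{t_k}\|u_i\|\,dt\right).
$$

At times $t_k+1,t_k+2,\dots$, the network checks whether its measured signals have satisfied

$$
\|C(q_0-q_i)(t)\|+\|u_i(t)\|\le(1+\|C\|)M_k\bar E_ke^{-(t-t_k)/(2k)}
$$

for all $i$ throughout the stage. If not, it starts stage $k+1$.

If $k\ge\max\{L,\Gamma,1/\lambda,E(t_0)\}$ for the true constants, Grönwall's inequality gives $E(t_k)\le\bar E_k$, and the test never fails by Theorem 1. Hence some stage lasts forever. In that stage $u_i$ and $C(q_0-q_i)$ decay exponentially. On any interval $I$, the curve $x_i$ is a $\|u_i\|_I$-solution. Applying (11) on successive intervals of a length $T'$ with $\Gamma e^{-\lambda T'}\le1/2$, and (10) within them, shows that $x_0-x_i$ decays exponentially. ∎

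## 6 Necessity Analysis

### 6.1 Detectability and Mismatch

**Proposition 1.** *Let Assumption 1 hold.*

*(a) Suppose that a controller achieves (4) for every target trajectory of $f$. Then Assumption 3 holds with $\Gamma=M$ and $\lambda=\kappa$. This is so even if the controller knows $f$ and measures $x_1,\dots,x_N$.*

*(b) If the target is not trackable, no controller can guarantee $\limsup_{t\to\infty}E(t)<\bar w/(2L)$ over a nonempty class defined by Assumptions 1–3.*

*Proof.* (a) Let $x,x'$ be free solutions, and start all servicers at $x(s)$ at time $s$. If the target is $x$ and there are no disturbances, (4) forces $x_i\equiv x$. If the target is $x'$ and $\nu_i=C_i(q-q')$ on $[s,t]$, with zero noise afterward, the measurements up to time $t$ are unchanged. Thus $x_i(t)=x(t)$ again, and (4) becomes (3).

(b) Take $v\in\ker C$ with $\|v\|=\bar w/L$, and consider an undisturbed run. The shifted target $q_0+v$ moves freely in the field $f'(t,x)\triangleq f(t,x-(v,0))$, which satisfies the same assumptions. The original servicer trajectories solve (1) for $f'$ with $w_i=f(t,x_i)-f'(t,x_i)$, and $\|w_i\|\le\bar w$. The two runs have identical measurements, and their errors sum to at least $\|v\|$ at every time. ∎

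Part (a) shows that, under Assumptions 1 and 2, two servicers without a model can attain any rate below that of a model-based controller satisfying (4). Part (b) shows that the linear dependence on $\bar w$ in (15) cannot be improved without trackability.

### 6.2 A Family of Detectable Fields

Assume $1\le\operatorname{rank}C<n$. Choose unit vectors $\mathbf v\in\ker C$ and $\mathbf o\perp\ker C$, and write $q=\zeta\mathbf v+q^\perp$ with $q^\perp\perp\mathbf v$. The fields below alternate between two phases. The first alters one linear functional of the hidden state $(\zeta,\dot\zeta)$, and the second reveals a different one.

Divide time into blocks $[j\pi/2,(j+1)\pi/2]$, and let $t\in[0,\pi/2]$ denote the time within a block. Fix a smooth function $\chi$ with $\chi(0)=0$, $\chi(\pi/4)=1$, and $\dot\chi$ supported in $(0,\pi/4)$. Fix a smooth $\varphi\not\equiv0$ supported in $(\pi/4,\pi/2)$. Let $\gamma>0$ and $H\triangleq e^{\gamma\pi/2}$. For $\beta\in[0,1]$, define

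$$
\psi\triangleq e^{-\gamma t}(\cos t-\beta\chi\sin t,\ \sin t),\qquad\Omega\triangleq\psi_1\dot\psi_2-\dot\psi_1\psi_2=e^{-2\gamma t}(1+\beta\dot\chi\sin^2t).
$$

Take $\chi$ nondecreasing, so that $\Omega>0$. The components of $\phi\triangleq(\psi_2,-\psi_1)/\Omega$ have Wronskian $1/\Omega$. They therefore form a fundamental system of a unique equation $\ddot\zeta=a_0\zeta+a_1\dot\zeta$, whose coefficients are smooth in $(t,\beta)$.

Add a force $g$ to this equation, and define $\alpha\in\mathbb R^2$ by $\zeta=\phi^\top\alpha$ and $\dot\zeta=\dot\phi^\top\alpha$. Since $\phi^\top\psi=0$ and $\dot\phi^\top\psi=1$, it follows that $\dot\alpha=\psi g$. In the coordinates $b\triangleq(\alpha_1+\beta\chi\alpha_2,\ \alpha_2)$,

$$
\dot b_1=\beta\dot\chi\,b_2+e^{-\gamma t}g\cos t,\qquad\dot b_2=e^{-\gamma t}g\sin t. \tag{18}
$$

The linear map $(\zeta,\dot\zeta)\mapsto b$ and its inverse are smooth in $(t,\beta)$, and hence uniformly bounded. Outside the support of $\dot\chi$,

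$$
\zeta=e^{\gamma t}(b_1\sin t-b_2\cos t),\qquad\dot\zeta-\gamma\zeta=e^{\gamma t}(b_1\cos t+b_2\sin t),
$$

and $(a_0,a_1)=(-1-\gamma^2,\,2\gamma)$. Blocks with different values of $\beta$ therefore join smoothly. At a junction, the coordinates change by

$$
(b_1,b_2)\mapsto H(b_2,-b_1). \tag{19}
$$

The field is defined on each block by

$$
\ddot\zeta=a_0\zeta+a_1\dot\zeta+e^{\gamma t}\Delta(t,b),\qquad\ddot q^\perp=-q^\perp-2\dot q^\perp+\varphi(t)\,b_2\,\mathbf o. \tag{20}
$$

Two types are used.

- **Type I.** $\Delta=0$, and block $j$ has an arbitrary parameter $\beta_j\in[0,1]$.
- **Type II.** $\beta=0$, and each block has its own bounded function $\Delta$, which is measurable in $t$, $\frac12$-Lipschitz in $b$, and zero for $t>\pi/4$.

**Lemma 4.** *Fields of both types satisfy Assumptions 1 and 3, with constants that depend only on $\gamma,C,\chi,\varphi$. Type I fields are linear and smooth, and they also satisfy Assumption 2 with such a constant.*

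*Proof.* The claims about Assumptions 1 and 2 follow from the uniform bounds on the coefficients and their derivatives. For Assumption 3, let $q$ and $b$ denote the differences of two free solutions, and let $c$ denote constants that depend only on $\gamma,C,\chi,\varphi$.

On the second half of a block, $b_2$ is constant and $(d/dt+1)^2\,\mathbf o^\top q=\varphi b_2$. Multiply by $\varphi$ and integrate by parts. Since $|\mathbf o^\top q|\le c\|Cq\|$, this bounds $|b_2(\pi/4)|$ by $c$ times the supremum of $\|Cq\|$ over the block.

Suppose that $\|Cq\|\le Y$ on two consecutive blocks. In the later block, $|b_2(\pi/4)|\le cY$, and $|b_1(0)|\le cY$ by (19). Moreover,

$$
|b_2(\pi/4)-b_2(0)|\le\tfrac12\|b(0)\|.
$$

Indeed, the left side is zero for Type I. For Type II, $\|\dot b\|\le\frac12\|b\|$ and $e^{\pi/8}-1<\frac12$. It follows that $\|b(0)\|\le cY$.

If an interval $I$ has length at least $3\pi/2$, each of its points is within $\pi$ of a junction whose two adjacent blocks lie in $I$. Grönwall's inequality, applied forward and backward to the $\zeta$-equation, gives $\|(\zeta,\dot\zeta)\|_I\le c\|Cq\|_I$. The $q^\perp$-equation has a double pole at $-1$ and is driven by $\varphi b_2$. Hence (3) holds on $I$ with $\lambda=1/2$. On shorter intervals, (3) follows from Grönwall's inequality after enlarging $\Gamma$. ∎

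### 6.3 One Servicer Is Not Enough

**Theorem 2.** *Let $N=1$, $1\le\operatorname{rank}C<n$, and $\bar w=0$. There are constants $L,\Gamma,\lambda$, a random smooth linear field that always satisfies Assumptions 1–3 with these constants, and a bounded random initial state, such that every controller using the measurements (2), deterministic or randomized, satisfies*

$$
4^{-j}\,\|q_0-q_1\|_{[j\pi/2,\,(j+1)\pi/2]}\to\infty\qquad\text{almost surely.}
$$

*Proof.* Use Type I fields with $H=128$. Let $\beta_{-1},\beta_0,\beta_1,\dots$ be independent and uniform on $[0,1]$. Take $q_0\equiv0$. Start the servicer at time $0$ with $q^\perp=\dot q^\perp=0$ and $b=(0,\beta_{-1})$. Its coordinates obey (18) with $g=\mathbf v^\top u_1$, and it measures $-Cq^\perp$.

Let $\mathcal F_j$ be generated by the seed and $\beta_{-1},\dots,\beta_{j-1}$. For a fixed input, (18)–(20) show that $\beta_j,\beta_{j+1},\dots$ do not affect $b_2$ before block $j+1$. They therefore do not affect $q^\perp$ before the midpoint of that block. By causality and uniqueness, the closed-loop input up to that midpoint is $\mathcal F_j$-measurable.

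Let $J_j$ be the integral of $\dot\chi b_2$ over block $j$, which is $\mathcal F_j$-measurable. By (18), the final value of $b_1$ in block $j$ is $\beta_jJ_j$ plus an $\mathcal F_j$-measurable term. The function $\dot\chi$ has integral one and is supported before the midpoint. Thus (18) and (19) give

$$
J_{j+1}=-H\beta_jJ_j+m_j,
$$

where $m_j$ is $\mathcal F_j$-measurable. Likewise, $J_0=\beta_{-1}+m_{-1}$, where $m_{-1}$ depends only on the seed.

For every real $a$, $\int_0^1|\beta-a|^{-1/2}d\beta\le2\sqrt2$. Hence $\mathbb E|J_0|^{-1/2}\le2\sqrt2$. Inductively, $J_j\ne0$ almost surely and

$$
\mathbb E\left[|J_{j+1}|^{-1/2}\,\middle|\,\mathcal F_j\right]\le\frac{2\sqrt2}{\sqrt{H|J_j|}}=\tfrac14|J_j|^{-1/2}.
$$

The sum $\sum_j2^j|J_j|^{-1/2}$ therefore has finite expectation, so $4^{-j}|J_j|\to\infty$ almost surely.

Finally, $b_2$ is a linear combination of $\zeta$ and $\dot\zeta$ with coefficients that are smooth in $(t,\beta)$. Integration by parts bounds $|J_j|$ by a fixed multiple of the supremum of $|\zeta|$ over block $j$. ∎

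By Theorem 1, a second servicer with $C_2=0$ restores exponential rendezvous on every field of this family.

**Corollary 2.** *For a connected network with $C\ne0$, the servicing problem of Definition 2 is solvable if and only if the target is trackable or $N\ge2$.*

*Proof.* Theorem 1 covers $N\ge2$. For $N=1$, Remark 1 covers the trackable case and Theorem 2 excludes the other. ∎

### 6.4 The Bound on Time Variation

**Theorem 3.** *Let $N\ge1$, $1\le\operatorname{rank}C<n$, and $\bar w=0$. There are $L,\Gamma,\lambda$, depending on $N$ and $C$, with the following property. For every deterministic controller, even a centralized one, some field satisfying Assumptions 1 and 3 and some initial state give*

$$
\limsup_{t\to\infty}\ \min_i\|x_0(t)-x_i(t)\|>0.
$$

*Proof.* Let $c_1\triangleq\int_{-\pi/16}^{\pi/16}\sin^2t\,dt$, and use Type II fields with $H=16N/c_1$. A *scenario* is such a field together with a target trajectory, both specified up to the start of some block.

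The construction maintains $2N$ scenarios that have produced the same servicer trajectories and the same $q_0^\perp$. The current $b$-coordinates of their targets are at pairwise distance at least 2. At time $0$, this is arranged by choosing the initial states.

Tentatively extend each scenario over the first half of the next block with $\Delta=0$. Each target then has constant $b$. Since $\varphi=0$ there, the measurements agree in all scenarios, and so do the coordinates $b^{(i)}(t)$ of the servicers. At any time, each servicer is at distance less than 1 from at most one of the $2N$ targets. By averaging, one target, with coordinates $b^*$, is at distance at least 1 from every servicer on a set $\mathcal T\subset[0,\pi/4]$ of measure at least $\pi/8$. Retain only its scenario.

Let $e(t)\triangleq(\cos t,\sin t)$ and $W\triangleq\int_{\mathcal T}ee^\top dt$. For every $a$, $\int_{\mathcal T}\sin^2(t-a)\,dt\ge c_1$, so $W\succeq c_1I_2$. Define

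$$
\vartheta(t)\triangleq\tfrac{c_1}{4}\,\mathbf 1_{\mathcal T}(t)\,e(t)^\top W^{-1}(1,0)^\top.
$$

Then $|\vartheta|\le1/4$ and $\int\vartheta e\,dt=(c_1/4,0)$. Replace the tentative extension by the $2N$ extensions

$$
\Delta_k(t,b)\triangleq\frac{k}{2N}\,\vartheta(t)\min\left\{1,\ 2\min_i\|b-b^{(i)}(t)\|\right\},\qquad k=1,\dots,2N,
$$

with $\Delta_k=0$ for $t>\pi/4$.

Each $\Delta_k$ is $\frac12$-Lipschitz in $b$ and vanishes along the servicer trajectories. Those trajectories and the measurements are therefore unchanged on the first half of the block. The target moves by at most $\pi/16<1/2$ in $b$. On $\mathcal T$ it stays at distance at least $1/2$ from every servicer, so the outer minimum equals one there. By (18), it reaches $b^*+(kc_1/(8N),0)$ at the midpoint.

All $2N$ extensions have the same $b_2$ on the second half of the block. Hence they have the same $q_0^\perp$, measurements, and servicer trajectories. By (19), their targets start the next block at pairwise distance at least $Hc_1/(8N)=2$. This completes the induction.

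The retained scenarios are nested, and they define one Type II field and one target trajectory. In every block, this target is at some time at $b$-distance at least $1/2$ from all servicers. Lemma 4 and the uniform bounds on the coordinate change complete the proof. ∎

## 7 Orbital Example

Consider a target on an elliptic Keplerian orbit with radius $\mathtt r$, angular rate $\omega$, and gravitational parameter $\mu_g$. In the radial, in-track, and cross-track coordinates used in [1], the linearized relative motion is

$$
\begin{aligned}
\ddot q^x&=2\omega\dot q^y+\dot\omega q^y+(\omega^2+2\mu_g/\mathtt r^3)q^x,\\
\ddot q^y&=-2\omega\dot q^x-\dot\omega q^x+(\omega^2-\mu_g/\mathtt r^3)q^y,\\
\ddot q^z&=-(\mu_g/\mathtt r^3)q^z,
\end{aligned}
$$

where $\ddot{\mathtt r}=\mathtt r\omega^2-\mu_g/\mathtt r^2$ and $\dot\omega=-2\dot{\mathtt r}\omega/\mathtt r$. Let $C_1=[0\ 1\ 0]$ and $C_2=[0\ 0\ 1]$. The radial offset of the target is never measured, so the target is not trackable.

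Suppose that $q^y=q^z=0$ on an interval. The second equation gives $q^x=k_0\mathtt r$ for a constant $k_0$. The first then gives $3k_0\mu_g/\mathtt r^2=0$, so the solution is zero. By linearity and compactness, for any compact family of elliptic orbits and any $T_0>0$, there is $c_2$ such that

$$
\|x\|_I\le c_2\|Cq\|_I
$$

for all solutions and all intervals $I$ of length $T_0$.

Now add a force with Lipschitz constant $\ell\le1$. On $I$, the difference $x$ of two perturbed solutions deviates from a linear solution by at most a constant times $\ell\|x\|_I$. For small $\ell$, the inequality therefore persists with $2c_2$, and it implies Assumption 3 for every $\lambda$ with a suitable $\Gamma$.

The nonlinear remainder of Keplerian gravity is of second order in $q$. After a smooth cutoff at a small radius, it has a small Lipschitz constant and satisfies Assumption 2. By (15), the servicers never reach the cutoff when $E(t_0)+\bar w$ is small. Two servicers thus achieve (4) locally for the nonlinear relative dynamics, without a radial measurement of the target and without knowing the orbit or its phase within the family. Theorem 2 is a worst-case statement and does not assert that this particular example needs the second servicer.

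## 8 Conclusion

For a shared unknown field that is Lipschitz, varies at a bounded rate, and is incrementally exponentially detectable from a nonzero output, the servicing problem is solvable exactly when the target is trackable or at least two servicers collaborate. The second servicer supplies a coasting reference against which the field can be measured. With it, the network recovers the sensing requirement of model-based control and approaches its convergence rate.

The controller establishes solvability and is not optimized for flight. Its thrust and overshoot constants can be large, its nets grow exponentially with the dimension, and collision avoidance is not modeled. Determining what remains achievable under a prescribed thrust limit is left open.
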